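# Undoing at the Optimal Rate: Minimax Transfer Reinforcement Learning under State Space Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a known source MDP can be reused in a target MDP with different observations once the agent has learned an undo map between the two. Mahajan, Pacchiano and Zhang (2026) study linear undo maps. From $n$ reward-free rollouts of one action sequence, they state a performance bound of order $\sqrt{Hd/(n\lambda)}$, where $H$ is the horizon, $d$ the target dimension and $\lambda$ a coverage constant. We determine the minimax rates of this problem up to logarithmic factors. If the rollouts have mixing time $\tau\le H$ and the optimal $Q$-function has unit scale, the optimal loss in expected return is
$$\min\Big\{H,\ \sqrt{\tfrac{\tau H}{n\lambda}}+\tfrac{\sqrt{\tau H}}{n\lambda}\Big\}.$$
For rapidly mixing rollouts and $n\lambda\ge1$, this removes the factor $\sqrt d$ from the earlier bound. For the loss at the worst state, the optimal rate carries an extra factor $\sqrt{\min\{d,H/\tau\}}$ in the first summand. Our lower bounds hold for adaptive learners with complete knowledge of the source, and they show that the earlier bound is false without further hypotheses. Our upper bounds hold for every $n\ge10$ and extend from linear to Lipschitz optimal $Q$-functions.

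## 1 Introduction

Reinforcement learning (RL) from scratch can be very expensive. Even when the optimal $Q$-function is linear in known features, exponentially many samples may be needed (Weisz et al., 2021). Transfer learning tries to avoid this cost by reusing a task that has already been solved.

One tractable case arises when only the observations change, for example because a sensor is replaced. It then suffices to learn an *undo map* from the new observations to the old ones. Mahajan et al. (2026) propose to learn this map by running the same actions in both tasks and comparing feature statistics. For a linear undo map and a linear optimal $Q$-function, their Theorem 3.6 states that their method, Lumos, achieves
$$\|V^\star-V^{\hat\pi}\|_\infty\le\widetilde O\Big(\sqrt{\tfrac{Hd}{n\lambda}}\Big)\quad\text{for } n\ge\tfrac{6}{H\lambda}\log\tfrac{3d\,d_S}{\delta},\tag{1}$$
with probability $1-\delta$. Here $d_S$ is the source dimension.

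In this work we find the best possible guarantee. It is governed by three effects. Observations within an episode are dependent. The regressors, rather than the responses, are noisy. Finally, a greedy policy reveals its estimation error through its actions, so the MDP can lead it to states where that error is large. In expected return, the factor $\sqrt d$ comes from the third effect, and we show how to remove it.

The table gives the resulting minimax rates, up to logarithms, for $Q$-functions of unit scale and $n\lambda\ge1$.

| | Rapid mixing | No mixing assumption |
|---|---|---|
| Loss in expected return | $\sqrt{H/(n\lambda)}$ | $H/\sqrt{n\lambda}$ |
| Loss at the worst state | $\sqrt{Hd/(n\lambda)}$ | $H/\sqrt{n\lambda}$ |

Our contributions are as follows.

I. We give a transfer method, Scout (**S**plit-sample **CO**rrected **U**ndo **T**ransfer), whose loss in expected return has no dimension factor. It needs no coverage-dependent burn-in and does not require linear realizability (Section 3).

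II. We prove matching lower bounds for both losses. They refute (1) as stated and identify a regime in which its rate is correct (Section 4).

III. We prove that the dimension factor is unavoidable for every method that, like Lumos, fits a map to the open-loop data and then acts greedily (Section 4).

## 2 Problem Setup

**Tasks.** The source and target share an episodic MDP with horizon $H$ and finite state and action sets $\mathcal S,\mathcal A$. No bound depends on $|\mathcal S|$. States include the step index $h\in[H]$. At a state $s$, the agent sees the step index and the features of all actions. These are $\phi_S(s,a)\in\mathbb R^{d_S}$ in the source and $\phi_T(s,a)\in\mathbb R^d$ in the target, all of Euclidean norm at most one.

**Transfer Learning.** The learner knows the source completely. It pays for each target episode and sees no rewards there.

**Shared Structure and Undo Map.** An unknown matrix $U_\star$ satisfies $\phi_S=U_\star\phi_T$. The learner is given an action sequence $a_{1:H}$, which we call the *probe*. Let $M\in\mathbb R^{H\times d}$ have rows $\mathbb E[\phi_T(s_h,a_h)]$ under the probe. As in Mahajan et al. (2026), we assume
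$$\Sigma\triangleq M^\top M/H\succeq\lambda I,\qquad\lambda>0 .$$
Taking ranks and traces shows that $d\le H$ and $d\lambda\le1$.

**Objective.** Write $V^\pi$ for the expected return from the initial distribution. The goal is a small loss $V^\star-V^{\hat\pi}$. We also study the worst-state loss $\|V^\star-V^{\hat\pi}\|_\infty$ used in (1). A policy with memory is evaluated at a state by starting it there afresh.

For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ the Frobenius inner product, and ${}^+$ the pseudoinverse.

## 3 Scout: Split-sample Corrected Undo Transfer

We first construct an estimator that is accurate in each fixed direction (Section 3.1). We then make it accurate in the directions that its own policy encounters (Section 3.2), and state the guarantees (Section 3.3).

### 3.1 Estimating the Undo Map

We only estimate the part of $U_\star$ on which $Q^\star$ depends.

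**Assumption 3.1 (Lipschitz readout).** The learner knows $\Theta\in\mathbb R^{p\times d_S}$ and $g:\mathbb R^p\to\mathbb R$ such that
$$Q^\star(s,a)=g(\Theta\phi_S(s,a)),\qquad\|\Theta\phi_S(s,a)\|_2\le B,\qquad|g(z)-g(z')|\le\|z-z'\|_\infty .$$

Linear realizability, $Q^\star=\langle\phi_S,\theta_S^\star\rangle$, is the case $p=1$, $g(z)=z$ and $B=\|Q^\star\|_\infty$. If $Q^\star$ is any function of $\phi_S$ that is $\Lambda$-Lipschitz in the maximum norm, take $\Theta=\Lambda I$ and $B=\Lambda$. The bound (1) has no scale parameter, so we compare with it at $B=O(1)$.

**Definition 3.2 (Mixing bound).** An integer $\tau\in[H]$ is a mixing bound if the following holds for every $h\le H-\tau$. For any two states that the probe can reach at step $h$, the two conditional laws of $s_{h+\tau}$ under the probe are within total variation $1/2$.

The value $\tau=H$ is always valid, so this adds no assumption. Both $\tau$ and $B$ can be computed in the source.

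**Split-sample Estimator.** Put $W_\star=U_\star^\top\Theta^\top\in\mathbb R^{d\times p}$, so that $Q^\star=g(W_\star^\top\phi_T)$. The matrix $y=MW_\star$ is known, since its rows are the source expectations $\mathbb E[\Theta\phi_S(s_h,a_h)]$. Collect two independent batches of $m$ probe episodes, and let $X$ and $Z$ be their empirical versions of $M$. Define
$$W^{\rm ss}=(Z^\top X)^+Z^\top y.\tag{2}$$
This is a split-sample instrumental variable estimator in which the step index is the instrument (Angrist and Krueger, 1995; Schur et al., 2026). We write $\pi_W$ for the policy that is greedy for $g(W^\top\phi_T)$.

### 3.2 Correcting the Undo Map

Fix $\delta\in(0,1)$. For a batch size $m$, set
$$\iota=\Big\lceil10\log_2\frac{2nH|\mathcal A|p}{\delta}\Big\rceil,\quad\nu=30\iota\sqrt{\frac{\tau}{Hm\lambda}},\quad\rho=3\sqrt{\frac{\iota}{m\lambda}},\quad\epsilon=4B\nu(1+\rho).\tag{3}$$
Throughout, $\widetilde O$ hides absolute constants and fixed powers of $\iota$, and $D=\min\{d,n\}$.

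Scout keeps logarithmically many independent copies of (2). When two consecutive copies disagree along an observed feature, it moves the estimate along that feature.

**Algorithm 1 (Scout).**

1. Set $L=\lfloor\log_2D\rfloor+2$, $m=\lfloor n/(2L)\rfloor$ and $\eta=4\epsilon$. If $n\ge10$, then $m\ge1$.
2. From $2L$ batches, compute independent copies $W_1,\dots,W_L$ of (2).
3. Set $C_1=\dots=C_{L-1}=0$. At all times, the current estimate is $\widehat W=W_1-\sum_{\ell<L}C_\ell$.
4. To process a *query* $v\in\mathbb R^{d\times p}$ with $\|v\|_F\le1$, do the following for each level $\ell<L$. While $|\langle v,W_\ell-W_{\ell+1}-C_\ell\rangle|>\eta$, make the *correction*
$$C_\ell\leftarrow C_\ell+\eta\,\operatorname{sign}\big(\langle v,W_\ell-W_{\ell+1}-C_\ell\rangle\big)\,v .$$
After all levels are done, answer $\langle v,\widehat W\rangle$.

**Policy Transfer.** The queries of a state $s$ are the matrices $\phi_T(s,a)e_i^\top$, for $a\in\mathcal A$ and $i\in[p]$. Their answers estimate the coordinates of $\Theta\phi_S(s,a)$. We consider two outputs.

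- The policy $\hat\pi_{\rm mem}$ resets the corrections at the start of each episode. It submits the queries of each state it visits, and picks the action whose answers maximize $g$. It uses memory within an episode and needs no further training data.
- The Markov policy $\hat\pi_{\rm gr}$ uses $D\le n$ further reward-free episodes. In episode $t$, freeze the current estimate as $\widehat W_t$, follow $\pi_{\widehat W_t}$, and afterwards submit the queries of all visited states. Corrections persist between episodes. Output $\pi_{\widehat W_t}$ for a uniformly random $t\in[D]$.

### 3.3 Theoretical Analysis

Define
$$\mathsf R(k)=B\min\Big\{H,\ \sqrt{\frac{k\tau H}{n\lambda}}+\frac{\sqrt{\tau H}}{n\lambda}\Big\},\qquad k_\star=\min\Big\{d,\frac H\tau\Big\}.$$
The following theorem is proved in Appendix B.

**Theorem 3.3 (Performance Difference Bounds).** *Suppose Assumption 3.1 holds, $\Sigma\succeq\lambda I$, $\tau$ is a mixing bound, and $n\ge10$. Each of the following holds with probability at least $1-\delta$ over the probe episodes.*

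*(a) The estimator (2) with $m=\lfloor n/2\rfloor$ satisfies $\|V^\star-V^{\pi_{W^{\rm ss}}}\|_\infty\le\widetilde O(\mathsf R(k_\star))$.*

*(b) $V^\star-V^{\hat\pi_{\rm mem}}\le\widetilde O(\mathsf R(1))$.*

*(c) $\mathbb E[V^\star-V^{\hat\pi_{\rm gr}}]\le\widetilde O(\mathsf R(1))$, where the expectation is over the $D$ further episodes and the choice of $t$.*

Suppose $B$ and $\tau$ are constants and $n\lambda\ge1$. Then (a) attains the rate in (1), while (b) and (c) improve the resulting guarantee on expected return by a factor $\sqrt d$. In the well-covered case $\lambda\asymp1/d$, a loss of $\varepsilon\le1$ costs $\widetilde O(dH/\varepsilon^2)$ episodes, whereas (1) asks for $\widetilde O(d^2H/\varepsilon^2)$.

**Remark on Redundant Features.** Part (a) needs no tuning and extends to singular $\Sigma$, where (1) is vacuous. Suppose all target features lie in the range of $\Sigma$, and let $\kappa=\max_{s,a}\phi_T^\top\Sigma^+\phi_T$. When $Z^\top X$ is invertible on that range, the predictions of (2) do not depend on the coordinates chosen there. Applying the proof to the features $(\Sigma^+/\kappa)^{1/2}\phi_T$ gives (a) with $\lambda=1/\kappa$ and $d=\operatorname{rank}\Sigma$.

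## 4 Lower Bounds

This section answers three questions. (i) Could adaptive exploration, or statistics other than means, improve on $\mathsf R(1)$? (ii) Is the dimension factor needed at the worst state? (iii) Could a greedy policy fitted to the probe data alone match Scout?

Let $\mathfrak M$ be the class of instances with $\Sigma\succeq\lambda I$, mixing bound $\tau$, three actions, $d_S=1$, $\|U_\star\|\le2$, $Q^\star=B\phi_S$, and rewards in $[-2B,2B]$. For $B\le1/2$, these instances meet all the assumptions of Mahajan et al. (2026). The next theorem is proved in Appendix C.

**Theorem 4.1 (Minimax Lower Bounds).** *There is an absolute constant $c>0$ such that the following holds for all $d\ge2$, $H\ge4d$, $0<\lambda\le1/(1024d)$, $\tau\in[H]$, $B>0$ and $n\ge1$. Consider any learner that knows the source and runs $n$ reward-free target episodes, possibly adaptively.*

*(i) On some instance in $\mathfrak M$, $\mathbb E[V^\star-V^{\hat\pi}]\ge c\,\mathsf R(1)$.*

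*(ii) On some instance in $\mathfrak M$, $\mathbb E\|V^\star-V^{\hat\pi}\|_\infty\ge c\,\mathsf R(k_\star)$.*

*(iii) Suppose the learner only runs the probe and outputs a policy greedy for some $\langle\hat w,\phi_T\rangle$, with a fixed tie-breaking order. Then, on some instance in $\mathfrak M$, $\mathbb E[V^\star-V^{\hat\pi}]\ge c\,\mathsf R(k_\star)$.*

*In (i) and (ii), the output policy may be randomized and may use memory.*

The conditions on $H$ and $\lambda$ differ only by constants from the necessary conditions $d\le H$ and $d\lambda\le1$. Taking $\delta=1/(nH)$ turns Theorem 3.3 into bounds in expectation. Hence $\mathsf R(1)$ and $\mathsf R(k_\star)$ are the minimax rates for the two losses, up to logarithms.

**Comparison with the Earlier Bound.** Take $d=2$, $B=1/2$ and $\delta=1/(nH)$, and let $H$ grow. The sample-size condition of (1) holds in both of the following cases.

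- For $\tau=H$, $\lambda=2^{-11}$ and $n=H$, the bound (1) gives expected loss $\widetilde O(1)$. Every learner loses $\Omega(\sqrt H)$ on some instance.
- For $\tau=1$, $\lambda=1/H$ and $n=\lceil\sqrt H\rceil$, the bound (1) gives $\widetilde O(H^{3/4})$. Every learner loses $\Omega(H)$ on some instance.

So no algorithm satisfies (1) in its stated generality. Its proof applies a result for independent, correctly specified regression samples to the $nH$ observed feature vectors. These vectors are dependent within an episode. The regression is also misspecified: its population solution is $(\Sigma+\Omega)^{-1}\Sigma W_\star$, where $\Omega$ is the time-averaged covariance of the features. By Theorem 3.3(a), the rate in (1) is attained by (2) when $\tau=O(1)$ and $n\lambda d\ge1$.

## 5 Related Work

**Transfer across Observation Spaces.** Undo maps were introduced by Gupta et al. (2022). The closest work is Mahajan et al. (2026), from whom we take the model, the coverage condition and the idea of matching open-loop means. They also ask for guarantees beyond linear realizability. Sun et al. (2022) transfer a latent model by regularization. Liu et al. (2022) learn a general decoder when the latent dynamics are close to a known deterministic simulator.

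**Instrumental Variables.** Combining moments from unpaired samples goes back to Angrist and Krueger (1992). Schur et al. (2026) use cross-fold moments to obtain consistency with many environments and a fixed number of regressors. The threshold $n\lambda\asymp\sqrt{\tau/H}$ in our rates is an analogue of the many-weak-instrument threshold (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Our analysis of (2) is non-asymptotic, allows dependence across steps, and allows as many regressors as instruments.

**Adaptive Data Analysis.** The correction step combines mistake-driven updates (Hardt and Rothblum, 2010) with description-length arguments (Dwork et al., 2015; Blum and Hardt, 2015). Related replay and corrector arguments appear in Huh (2026) and Gribelyuk et al. (2026). We prove the version we need in Lemma B.5. The instance behind Theorem 4.1(iii) builds the familiar sign-collecting attack (Blum and Hardt, 2015; Wang et al., 2016) into the transitions of an MDP.

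To our knowledge, none of these works gives a dimension-free guarantee or a minimax lower bound for policy transfer through a linear undo map.

## 6 Concluding Discussion

We determined the optimal rates for transfer through a linear undo map under open-loop coverage. At fixed coverage, the target dimension affects the worst-state loss but not the loss in expected return. Both losses depend on how quickly the probe mixes.

Some limitations remain. The logarithmic factors are not optimized. Algorithm 1 needs a valid coverage bound $\lambda$ as an input. Our results are theoretical, and we have not evaluated the method empirically. Optimal rates for nonlinear undo maps remain open.

## References

- J. Angrist and A. Krueger (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *JASA* 87.
- J. Angrist and A. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Stat.* 13.
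- A. Blum and M. Hardt (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.
- J. Chao and N. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu and S. Zhou (2026). Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
- A. Gupta, T. Moskovitz, D. Alvarez-Melis and A. Pacchiano (2022). Transfer RL via the undo maps formalism. arXiv preprint.
- M. Hardt and G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- J. S. Huh (2026). Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732.
- Y. Liu, D. Misra, M. Dudík and R. Schapire (2022). Provably sample-efficient RL with side information about latent dynamics. arXiv:2205.14237.
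- M. Mahajan, A. Pacchiano and X. Zhang (2026). Learning to undo: transfer reinforcement learning under state space transformations. arXiv:2611.23081.
- A. Mikusheva and L. Sun (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89.
- D. Paulin (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- F. Schur, N. Pfister, P. Ding, S. Mukherjee and J. Peters (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.
- Y. Sun, R. Zheng, X. Wang, A. Cohen and F. Huang (2022). Transfer RL across observation feature spaces via model-based regularization. *ICLR*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Y.-X. Wang, J. Lei and S. Fienberg (2016). A minimax theory for adaptive data analysis. arXiv:1602.04287.
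- G. Weisz, P. Amortila and C. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

## A Table of Contents

- Appendix B proves Theorem 3.3.
- Appendix C constructs the hard instances and proves Theorem 4.1.

## B Proofs of the Upper Bounds

**Proof Structure.**

1. Reduce the loss to prediction errors at visited states (Lemma B.1).
2. Bound linear and quadratic expressions in the sampling noise (Lemmas B.2 and B.3).
3. Bound the error of (2), in norm and in each fixed direction (Lemma B.4).
4. Show that the corrections extend the directional bound to visited states (Lemma B.5).

**Lemma B.1 (Performance Difference).** *From any start, the loss of a policy equals $\mathbb E\sum_h[V^\star(s_h)-Q^\star(s_h,a_h)]$ along its trajectory. Each summand lies in $[0,2B]$. It is at most $2e$ if $a_h$ maximizes $g(\hat z_a)$, where $\|\hat z_a-W_\star^\top\phi_T(s_h,a)\|_\infty\le e$ for all $a$.*

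Let $\Xi=X-M$ and $\Xi'=Z-M$. The symbol $\Xi^\circ$ stands for either $\Xi$ or $\Xi W_\star/B$. In both cases, row $h$ is a centered batch average of a function of $s_h$ whose norm is at most one.

**Lemma B.2 (Linear Noise Terms).** *Fix $t>0$, a set $J\subseteq[H]$ of rows, and a matrix $N$ of compatible size. Each of the following holds with probability at least $1-2e^{-t}$:*
$$\|\Xi^\circ_J\|_F\le3\sqrt{\tfrac{|J|t}m},\qquad\|N^\top\Xi^\circ\|_F\le12\|N\|_F\sqrt{\tfrac{\tau t}m},\qquad|\langle N,\Xi^\circ\rangle|\le12\|N\|_F\sqrt{\tfrac{\tau t}m}.$$

**Lemma B.3 (Quadratic Noise Terms).** *Fix $N\in\mathbb R^{d\times H}$. With probability at least $1-8Hm2^{-\iota}$,*
$$\|\Xi N\Xi^\circ\|_F\le30\iota\sqrt{\tau/m}\,\|\Xi N\|_F .$$

**Lemma B.4 (Estimation Error).** *Suppose $2m\le n$ and $\epsilon\le B/5$. There is an event $\mathcal G$, determined by the two batches and of probability at least $1-42Hm2^{-\iota}$, on which*
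$$\|W^{\rm ss}-W_\star\|_F\le B\big(2\min\{\nu\sqrt d,\rho\}+4\nu\rho\big)\le\epsilon\sqrt D.\tag{4}$$
*Moreover, for each fixed $v\in\mathbb R^{d\times p}$ and each $k\ge1$,*
$$\Pr\big(\mathcal G\text{ and }|\langle v,W^{\rm ss}-W_\star\rangle|>\epsilon\sqrt k\,\|v\|_F\big)\le4e^{-k\iota}.\tag{5}$$

**Lemma B.5 (Accuracy of the Answers).** *Suppose $\epsilon\le B/5$. Let Algorithm 1 receive $T\le H^2|\mathcal A|p$ queries. Each query may depend on earlier values of $\widehat W$ and on randomness $\omega$ that is independent of the probe data. Let $\mathrm{err}$ be the largest absolute difference between an answer and its true value $\langle v,W_\star\rangle$. With probability at least $1-\delta$ over the probe data, every level makes at most $D/4$ corrections and $\mathbb E_\omega[\mathrm{err}]\le L\eta$.*

**Proof of Theorem 3.3.** Both choices of $m$ satisfy $m\ge n/(4L)$. Therefore
$$H\epsilon=\widetilde O\Big(B\sqrt{\tfrac{\tau H}{n\lambda}}+B\tfrac{\sqrt{\tau H}}{n\lambda}\Big).$$
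Every loss is at most $2BH$ by Lemma B.1, which accounts for the minimum in $\mathsf R$. If $\epsilon>B/5$, then $2BH\le10H\epsilon$ and all three claims follow. So assume $\epsilon\le B/5$.

For (a), Lemma B.1 bounds the loss from every state by $2H\|W^{\rm ss}-W_\star\|_F$. Now apply the first inequality of (4), noting that $42Hm2^{-\iota}\le\delta$ and
$$H\min\{\nu\sqrt d,\rho\}=\widetilde O\big(\sqrt{k_\star\tau H/(n\lambda)}\big).$$

For (b), apply Lemma B.5 to one evaluation episode, with $\omega$ the randomness of the environment. By Lemma B.1, the loss is at most $2HL\eta=8LH\epsilon$.

For (c), apply Lemma B.5 to all $D$ further episodes together. Let $c_t$ count the corrections made while processing episode $t$. Each correction moves $\widehat W$ by at most $\eta$. Hence every query $v$ of episode $t$ satisfies
$$|\langle v,\widehat W_t-W_\star\rangle|\le\mathrm{err}+\eta c_t .$$
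Since $\sum_tc_t\le LD/4$, averaging Lemma B.1 over $t$ bounds the expected loss by $2H(L\eta+L\eta/4)=10LH\epsilon$. ∎

**Proof of Lemma B.1.** The identity follows by telescoping the Bellman equation. Any two values of $\Theta\phi_S$ are within distance $2B$, so any two values of $Q^\star$ are too. For the last claim, each $g(\hat z_a)$ is within $e$ of $Q^\star(s_h,a)$. ∎

**Proof of Lemma B.2.** We use Theorem 3.5 of Pinelis (1994). It states that a Hilbert-space martingale that starts at zero, with increments bounded in norm by constants $b_j$, has final norm above $(2t\sum_jb_j^2)^{1/2}$ with probability at most $2e^{-t}$.

For the first bound, reveal one episode at a time. There are $m$ increments, each of norm at most $2\sqrt{|J|}/m$.

The other two quantities are centered batch averages of $\sum_hf_h(s_h)$, where $\|f_h\|$ is at most the norm of row $N_h$. We use a standard blocking argument (cf. Paulin, 2015). Cut the episode into consecutive blocks of length $\tau$, the last possibly shorter. Let $S_b$ be the sum of $\|N_h\|$ over block $b$. By Cauchy–Schwarz, $\sum_bS_b^2\le\tau\|N\|_F^2$.

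Reveal one block at a time. Revealing block $b$ changes the conditional expectation of its own contribution by at most $2S_b$. For $j\ge1$, every step of block $b+j$ comes at least $(j-1)\tau$ steps after the end of block $b$. Total variation contraction coefficients are submultiplicative, so the conditional expectation of that block's contribution changes by at most $2^{-(j-1)}\cdot2S_{b+j}$.

The increment therefore has norm at most $4\sum_{j\ge0}2^{-j}S_{b+j}$. By Young's convolution inequality, the squares of these bounds sum to at most $64\tau\|N\|_F^2$. For the average of $m$ episodes, the sum is at most $64\tau\|N\|_F^2/m$. The claim follows since $\sqrt{128}\le12$. ∎

**Proof of Lemma B.3.** Fix $h$, and let $z^\top$ be row $h$ of $\Xi N$. It depends only on the $m$ states at step $h$. Split the rows of $\Xi^\circ$ into $J_-=\{h'\le h-\iota\tau\}$, $J_+=\{h'\ge h+\iota\tau\}$, and a remainder $J_0$ of size at most $2\iota\tau$.

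Consider one episode and either sign. By the Markov property and Definition 3.2, the joint law of $s_h$ and $(s_{h'})_{h'\in J_\pm}$ is within total variation $2^{-\iota}$ of the product of its two marginals. So the law of $(z,\Xi^\circ_{J_\pm})$ is within $m2^{-\iota}$ of the corresponding product law.

Under the product law, we may condition on $z$ and apply Lemma B.2. Thus, for each sign,
$$\|z_{J_\pm}^\top\Xi^\circ_{J_\pm}\|\le12\|z\|\sqrt{\tau\iota/m}$$
except with probability $2e^{-\iota}+m2^{-\iota}$. Also, $\|\Xi^\circ_{J_0}\|_F\le3\iota\sqrt{2\tau/m}$ except with probability $2e^{-\iota}$. Together these give $\|z^\top\Xi^\circ\|\le30\iota\sqrt{\tau/m}\,\|z\|$. Take a union bound over $h$ and sum the squares. ∎

**Proof of Lemma B.4.** Divide $M,X,Z,\Xi,\Xi'$ and $y$ by $\sqrt{H\lambda}$. This does not change (2). Define
$$\Gamma=(M^\top M)^{-1/2},\quad\Pi=I-MM^+,\quad F=M^+\Xi,\quad F'=M^+\Xi' .$$
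Now $\|\Gamma\|\le1$, $\|M^+\|\le1$, $\|\Gamma M^\top\|=1$ and $M^\top\Pi=0$. Put $\alpha=\min\{\nu\sqrt d,\rho\}$ and $\beta=\nu\rho$. The hypothesis on $\epsilon$ says that $\nu+\beta\le1/20$.

The matrix $F$ can have a large norm, so we cannot treat $Z^\top X$ as a small perturbation of $M^\top M$. Instead we use the identities
$$X(I-F)=M+\Delta,\qquad Z(I-F')=M+\Delta',$$
where $\Delta=\Pi\Xi-\Xi F$ and $\Delta'=\Pi\Xi'-\Xi'F'$. They remove the first-order noise from the column space of $M$. Write $\Delta^\circ=\Pi\Xi^\circ-\Xi M^+\Xi^\circ$, which equals $\Delta$ or $\Delta W_\star/B$.

*The event.* Let $\mathcal G$ be the event that the following hold for both choices of $\Xi^\circ$:

- $\|\Xi^\circ\|_F\le\rho$, $\|\Xi'\|_F\le\rho$ and $\|M^+\Xi^\circ\|_F\le\nu\sqrt d$;
- $\|\Xi M^+\Xi^\circ\|_F\le\nu\|\Xi\|_F$ and $\|\Xi'F'\|_F\le\nu\|\Xi'\|_F$;
- $\|\Xi'^\top\Pi\Delta^\circ\|_F\le\nu\|\Delta^\circ\|_F$ and $\|(\Xi'F')^\top\Pi\Xi^\circ\|_F\le\nu\|\Xi'F'\|_F$.

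The first line consists of five applications of Lemma B.2 with $t=\iota$. The second consists of three applications of Lemma B.3. The third consists of four applications of Lemma B.2, each made conditionally on the other batch. The total failure probability is at most $18e^{-\iota}+24Hm2^{-\iota}\le42Hm2^{-\iota}$.

*Invertibility.* On $\mathcal G$, the relation $M^\top\Pi=0$ gives $\|\Gamma M^\top\Delta^\circ\|_F\le\beta$ and $\|\Gamma M^\top\Delta'\|_F\le\beta$. Next,
$$\Delta'^\top\Delta^\circ=\Xi'^\top\Pi\Delta^\circ-(\Xi'F')^\top\Pi\Xi^\circ+(\Xi'F')^\top\Xi M^+\Xi^\circ ,$$
so $\|\Delta'^\top\Delta^\circ\|_F\le\nu(\rho+\beta)+\nu\beta+\beta^2\le2\beta$. Consequently the matrix
$$G=\Gamma(M+\Delta')^\top(M+\Delta)\Gamma=\Gamma(I-F')^\top(Z^\top X)(I-F)\Gamma$$
satisfies $\|G-I\|\le4\beta\le1/5$. Hence $\|G^{-1}\|\le5/4$, and the square factors $Z^\top X$ and $I-F$ are invertible.

*The error.* Define $E$ by $W^{\rm ss}=(I-F)(W_\star+E)$. Multiplying $Z^\top XW^{\rm ss}=Z^\top MW_\star$ on the left by $(I-F')^\top$ gives
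$$(M+\Delta')^\top(M+\Delta)(W_\star+E)=(M+\Delta')^\top MW_\star .$$
Therefore $E=-\Gamma G^{-1}\Gamma(M+\Delta')^\top\Delta W_\star$, and $\|E\|_F\le\frac54\cdot3\beta B\le4\beta B\le B$. By the definition of $E$,
$$W^{\rm ss}-W_\star=-FW_\star+E-FE.\tag{6}$$

Since $\|FW_\star\|_F\le B\alpha$ and $\|F\|\le\alpha$, the first inequality of (4) follows. The bound $\alpha\le\nu\sqrt d$ shows that $B(2\alpha+4\beta)\le\epsilon\sqrt d$. Because $d\lambda\le1$, we also have $\alpha\le\beta\sqrt d/\rho\le\beta\sqrt m/3$. Hence $B(2\alpha+4\beta)\le\epsilon\sqrt{2m}\le\epsilon\sqrt n$. This proves (4).

For (5), let $\|v\|_F=1$, and apply Lemma B.2 with $N=(M^+)^\top v$ and $t=k\iota$. Except with probability $4e^{-k\iota}$,
$$|\langle v,FW_\star\rangle|\le B\nu\sqrt k\qquad\text{and}\qquad\|F^\top v\|_F\le\nu\sqrt k .$$
If $\mathcal G$ also holds, (6) gives $|\langle v,W^{\rm ss}-W_\star\rangle|\le2B\nu\sqrt k+4B\beta\le\epsilon\sqrt k$. ∎

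**Proof of Lemma B.5.** For the analysis, replace each $W_\ell$ by $W_\star$ when its event $\mathcal G$ fails. This changes the copies with probability at most $42HmL2^{-\iota}\le\delta/2$. The modified copies are independent, lie within $\epsilon\sqrt D$ of $W_\star$, and satisfy (5) without the event $\mathcal G$.

*A potential.* Let $k_\ell$ be the total number of corrections at level $\ell$. Put $K_\ell=\sum_{j\ge\ell}k_j$, with $K_L=0$. Each correction at level $\ell$ lowers $\|W_\ell-W_{\ell+1}-C_\ell\|_F^2$ by at least $\eta^2$. So every loop terminates, and $k_\ell\le4\epsilon^2D/\eta^2=D/4$. Expanding the square shows that the final value of $C_\ell$ satisfies
$$2\langle C_\ell,W_\ell-W_{\ell+1}\rangle\ge k_\ell\eta^2+\|C_\ell\|_F^2\ge2\eta\sqrt{k_\ell}\,\|C_\ell\|_F.\tag{7}$$
In particular, $C_\ell\ne0$ if $k_\ell\ge1$.

*Replays.* A correction is described by its query index, level and sign. Fix $\ell<L$ and a list of $K$ such triples with levels at least $\ell$. There are at most $(2TL)^K$ lists.

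The *replay* of a list runs the interaction with the true rule at levels below $\ell$, and with the listed corrections at the other levels. It is a function of $(W_1,\dots,W_\ell,\omega)$ alone. If the list is the true record of corrections at levels at least $\ell$, induction on the queries shows that the replay is the true run.

Let $\ell\le L-2$. In each replay, the final $C_{\ell+1}$ is independent of $W_{\ell+1}$ and $W_{\ell+2}$. Apply (5) to both copies with $k=K$, and take a union bound over levels and nonempty lists. Except with probability
$$8L\sum_{K\ge1}(2TLe^{-\iota})^K\le32TL^2e^{-\iota},$$
the true run satisfies
$$\langle C_{\ell+1},W_{\ell+1}-W_{\ell+2}\rangle\le2\epsilon\sqrt{K_\ell}\,\|C_{\ell+1}\|_F\quad\text{for all }\ell\le L-2 .$$
If $K_\ell=0$, this is trivial. Combining it with (7) and $\eta=4\epsilon$ gives $k_{\ell+1}\le K_\ell/4$.

*The last level makes no corrections.* We claim that $K_{\ell+1}\le K_\ell/2$ for all $\ell<L$. This holds for $\ell=L-1$. If it holds for $\ell+1$, then $K_{\ell+1}\le2k_{\ell+1}\le K_\ell/2$, so it holds for $\ell$. Thus $K_1\le2k_1\le D/2$ and $K_{L-1}\le D/2^{L-1}<1$.

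The true queries are therefore those of the replay at level $L-1$ with the empty list. That replay is independent of $W_L$. By (5), all its queries satisfy $|\langle v,W_L-W_\star\rangle|\le\epsilon$, except with probability $4Te^{-\iota}$.

*Conclusion.* We have $\widehat W=W_L+\sum_{\ell<L}(W_\ell-W_{\ell+1}-C_\ell)$, so each answer is within $(L-1)\eta$ of $\langle v,W_L\rangle$. Hence $\mathrm{err}\le(L-1)\eta+\epsilon\sqrt D$ always. By the above, $\mathrm{err}\le(L-1)\eta+\epsilon$ except with probability $36TL^2e^{-\iota}$, which is at most $\delta/(2D)$ by (3).

By Markov's inequality, with probability at least $1-\delta/2$ over the copies, this exception has probability at most $1/D$ over $\omega$. In that case $\mathbb E_\omega[\mathrm{err}]\le(L-1)\eta+2\epsilon\le L\eta$. ∎

## C Proofs of the Lower Bounds

**Proof Structure.**

1. Construct targets, indexed by hidden signs, that all share one source.
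2. Check that they lie in $\mathfrak M$ (Lemma C.1).
3. Show that the signs cannot be guessed reliably (Lemma C.2).
4. Convert wrong signs into lost value, following Assouad's method (Tsybakov, 2009).

Below, $c$ denotes positive absolute constants.

### C.1 The Hard Instances

**Parameters.** Let $H_0=\lfloor H/4\rfloor$ and $\tau_0=\min\{\tau,H_0\}$. Then $H_0\ge\max\{d,H/8\}$ and $\tau_0\ge\tau/8$. For part (i), take $k=1$. For parts (ii) and (iii), take $k=\min\{d-1,\lfloor H_0/\tau_0\rfloor\}\ge k_\star/16$. Put
$$J=\Big\lfloor\frac{H_0}{k\tau_0}\Big\rfloor,\quad\gamma=16\sqrt{k\lambda}\le\frac12,\quad\bar n=n+1,\quad\mathcal I=\min\{\bar n\gamma^2,(\bar n\gamma^2)^2\}.$$
Then $J\tau_0\ge H/(16k)$ and $J\le2H/(k\tau)$.

Let $\vartheta=\pi/N$, where $N$ is the least positive integer for which $\pi/N\le\frac12\min\{k^{-1/2},(J\mathcal I)^{-1/2}\}$. Then $N\ge7$, and $\vartheta$ is at least half of this upper bound. Since $\mathcal I^{-1/2}\ge c[(nk\lambda)^{-1/2}+(nk\lambda)^{-1}]$, we obtain
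$$BH\sqrt k\sin\vartheta\ \ge\ cBH\min\Big\{1,\ k\sqrt{\tfrac{\tau}{H\mathcal I}}\Big\}\ \ge\ c\,\mathsf R(k).\tag{8}$$

**A Planar Distribution.** Consider the regular polygon of unit vectors in $\mathbb R^2$ at angles $2\pi i/N$. Its uniform law has mean zero and second moment $I/2$. For signs $\sigma$ and $\xi$, put
$$u_\sigma=(\cos\vartheta,\sigma\sin\vartheta),\qquad u_\sigma^\perp=(-\sigma\sin\vartheta,\cos\vartheta).$$
Let $P_{\sigma,\xi}$ have density $1+\gamma\xi\langle u_\sigma^\perp,x\rangle$ with respect to the uniform law. Its mean is $\gamma\xi u_\sigma^\perp/2$.

Reflection in the line through $u_\sigma$ preserves the polygon, fixes $\langle u_\sigma,x\rangle$ and negates $\langle u_\sigma^\perp,x\rangle$. So $\langle u_\sigma,x\rangle$ has the same law under $P_{\sigma,\xi}$ as under the uniform law. By reflection in the first axis, this law does not depend on $\sigma$ either.

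Draw $q$ from this common law. Then, for each of the four sign pairs, independently draw $x^{\sigma,\xi}$ from $P_{\sigma,\xi}$ conditioned on $\langle u_\sigma,x\rangle=q$. We call $q$ together with these four points a *tuple*. Marginally, $x^{\sigma,\xi}\sim P_{\sigma,\xi}$.

**The MDP.** The actions are $-1,0,+1$, and the probe always plays $0$. Let $e_0,\dots,e_{d-1}$ be the standard basis. Targets are indexed by $\sigma\in\{\pm1\}^k$ and $\xi\in\{\pm1\}^{k\times J}$. The undo map is $U_\star=w_\sigma^\top$, where
$$w_\sigma=\cos\vartheta\,e_0+\sin\vartheta\sum_{j=1}^k\sigma_je_j .$$
An episode has three phases. In the first two, neither features nor transitions depend on the action.

*Phase 1* lasts $H_0$ steps and is deterministic. The target feature cycles through $e_0,e_{k+1},\dots,e_{d-1}$. The source feature is $\cos\vartheta$ or $0$.

*Phase 2* has $kJ$ blocks, indexed by $(j,b)\in[k]\times[J]$, each of $\tau_0$ steps. A fresh tuple is drawn at the start of a block and is the latent state throughout it. The target feature is $x^{\sigma_j,\xi_{jb}}$, placed in the plane spanned by $(e_0,e_j)$. The source feature is $q$.

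*Phase 3* consists of the remaining steps, of which there are at least $H/2$. It uses two kinds of states that persist until the episode ends. In the *null* state, all features are zero. In the *decision* state $z\in\{-1,0,1\}^k$,
$$\phi_T=\frac a{\sqrt k}\sum_jz_j\sigma_je_j,\qquad\phi_S=\frac{a\sin\vartheta}{\sqrt k}\sum_jz_j .$$
There is one version of Phase 3 for each part of the theorem.

- **Version (i).** At each step, the latent state is a fresh uniform sign $b_h$. The features are $\phi_T=ab_h\sigma_1e_1$ and $\phi_S=ab_h\sin\vartheta$.
- **Version (ii).** Every episode enters the null state. The decision states exist but are unreachable.
- **Version (iii).** The first step has $\phi_T=ae_0$. Action $0$ leads to the null state, and the other actions lead to $k$ test steps. Test $j$ has $\phi_T=a\sigma_je_j$ and $\phi_S=a\sin\vartheta$, and the latent state records $z_j=\mathbf 1\{a=-1\}$. After the tests, the episode enters decision state $z$.

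Finally, the reward is
$$r(s,a)=B\phi_S(s,a)-B\,\mathbb E\big[\max_{a'}\phi_S(s',a')\,\big|\,s,a\big],$$
with the second term omitted at the last step.

### C.2 Analysis

**Lemma C.1 (Validity).** *In each version, the source does not depend on $(\sigma,\xi)$, and every instance lies in $\mathfrak M$.*

**Lemma C.2 (Indistinguishability).** *Let $(\sigma,\xi)$ be uniform and fix $j\in[k]$. Consider the Phase 2 observations of $\bar n$ episodes. Their laws given $\sigma_j=+1$ and given $\sigma_j=-1$ are within total variation $1/2$. In particular, any guess of $\sigma_j$ based on them is wrong with probability at least $1/4$.*

**Proof of Theorem 4.1.** Draw $(\sigma,\xi)$ uniformly. By (8), it suffices to show that the average loss is at least $cBH\sqrt k\sin\vartheta$. We compute losses with Lemma B.1.

*(i)* The signs $o_h=b_h\sigma_1$ observed in Phase 3 are uniform and independent of $(\sigma,\xi)$ and of Phase 2. All information about $\sigma_1$ therefore comes from Phase 2 of the $n$ training episodes and the evaluation episode. Since $|a_ho_h|\le1$, Lemma C.2 gives
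$$\mathbb E[a_hb_h]=\mathbb E[\sigma_1a_ho_h]\le1/2 .$$
Each step of Phase 3 costs $B\sin\vartheta\,(1-a_hb_h)$. The average loss is thus at least $BH\sin\vartheta/4$.

*(ii)* Let $\mathcal L(\pi,\sigma)$ be the largest loss of $\pi$ over the decision states at the first step of Phase 3. It does not depend on $\xi$.

Let $\sigma$ and $\sigma'$ differ in $t$ coordinates, and let $z$ be the indicator of those coordinates. State $z$ under $\sigma$ and state $-z$ under $\sigma'$ show identical features. Action $a$ costs $(1-a)Bt\sin\vartheta/\sqrt k$ in the first and $(1+a)Bt\sin\vartheta/\sqrt k$ in the second. Hence every policy satisfies
$$\mathcal L(\pi,\sigma)+\mathcal L(\pi,\sigma')\ge BHt\sin\vartheta/\sqrt k .$$

Let $\hat\sigma$ minimize $\mathcal L(\hat\pi,\cdot)$. Then $2\mathcal L(\hat\pi,\sigma)\ge\mathcal L(\hat\pi,\sigma)+\mathcal L(\hat\pi,\hat\sigma)$. By Lemma C.2, the vectors $\hat\sigma$ and $\sigma$ differ in at least $k/4$ coordinates on average. Therefore $\mathbb E\,\mathcal L(\hat\pi,\sigma)\ge BH\sqrt k\sin\vartheta/8$.

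*(iii)* Label the actions so that ties are broken in favor of $-1$. The probe enters the null state, so only Phase 2 informs $\hat w$ about $\sigma$. The greedy policy never plays $0$ at the first step of Phase 3, so it takes the tests.

The tests record $z_j=\mathbf 1\{\sigma_j\hat w_j\le0\}$. By Lemma C.2, $\mathbb E\sum_jz_j\ge k/4$. In the decision state we have $\sum_jz_j\sigma_j\hat w_j\le0$, so the policy plays $-1$ at every step. Each such step costs $2B\sin\vartheta\sum_jz_j/\sqrt k$, and there are at least $H/2-d\ge H/4$ of them. The average loss is at least $BH\sqrt k\sin\vartheta/8$. ∎

**Proof of Lemma C.1.** By inspection, $\phi_S=\langle w_\sigma,\phi_T\rangle$ and the latent transitions do not depend on $(\sigma,\xi)$. Hence neither do the rewards. Since $k\sin^2\vartheta\le1/4$, all features have norm at most one, $\|w_\sigma\|\le2$, and $|r|\le2B$. Backward induction gives $Q^\star=B\phi_S$. Under the probe, $s_{h+\tau}$ is independent of $s_h$, because $\tau\ge\tau_0$.

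It remains to check coverage. Each vector of Phase 1 appears at least $\lfloor H_0/d\rfloor\ge H/(16d)$ times. Each plane of Phase 2 is used for at least $H/(16k)$ steps, with a mean of squared norm $\gamma^2/4=64k\lambda$. So, for $x\in\mathbb R^d$,
$$x^\top\Sigma x\ge\frac1{16d}\Big(x_0^2+\sum_{j>k}x_j^2\Big)+4\lambda\sum_{j=1}^k(x_j\cos\vartheta-\sigma_jx_0\sin\vartheta)^2 .$$
Use $(a-b)^2\ge a^2/2-b^2$, together with $\cos^2\vartheta\ge1/2$ and $k\sin^2\vartheta\le1/4$. The last term is then at least $\lambda\sum_{j=1}^kx_j^2-\lambda x_0^2$. Since $1/(16d)\ge2\lambda$, we conclude that $\Sigma\succeq\lambda I$. ∎

**Proof of Lemma C.2.** Write $\mathsf h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. This quantity is jointly convex and subadditive over products, and total variation is at most $\mathsf h$.

Given $\sigma_j=\pm1$, the $\bar n$ observations from one block in plane $j$ have law
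$$\bar P_\pm=\tfrac12\big(P_{\pm,+}^{\otimes\bar n}+P_{\pm,-}^{\otimes\bar n}\big).$$
The $J$ blocks are conditionally independent, and the other planes are independent of both $\sigma_j$ and these blocks. Since $J\mathcal I\vartheta^2\le1/4$, it suffices to prove $\mathsf h^2(\bar P_+,\bar P_-)\le\mathcal I\sin^2\vartheta$. Expectations below are under the uniform law.

The densities of the laws $P_{\sigma,\xi}$ are at least $1/2$. Therefore
$$\mathsf h^2(P_{+,\xi},P_{-,\xi})\le\tfrac12\gamma^2\,\mathbb E\langle u_+^\perp-u_-^\perp,x\rangle^2=\gamma^2\sin^2\vartheta .$$
Convexity and subadditivity give $\mathsf h^2(\bar P_+,\bar P_-)\le\bar n\gamma^2\sin^2\vartheta$. This settles the case $\bar n\gamma^2\ge1$.

Now let $\bar n\gamma^2<1$, and let $f_\pm$ be the densities of $\bar P_\pm$. The arithmetic–geometric mean inequality and Bernoulli's inequality give
$$f_\pm\ge(1-\gamma^2)^{\bar n/2}\ge1-\bar n\gamma^2/2\ge1/2 .$$
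Put $\Psi(t)=\frac12[(1+t)^{\bar n}+(1-t)^{\bar n}]$. Multiplying out the densities gives
$$\mathbb E[f_\sigma f_{\sigma'}]=\Psi\big(\gamma^2\langle u_\sigma^\perp,u_{\sigma'}^\perp\rangle/2\big).$$
Since $\langle u_+^\perp,u_-^\perp\rangle=\cos2\vartheta$,
$$\mathsf h^2(\bar P_+,\bar P_-)\le\tfrac12\mathbb E(f_+-f_-)^2=\Psi(\gamma^2/2)-\Psi\big(\gamma^2\cos(2\vartheta)/2\big).$$
The two arguments lie in $[0,\gamma^2/2]$ and differ by $\gamma^2\sin^2\vartheta$. We have $\Psi'(0)=0$, and $\Psi''\le\bar n^2e^{1/2}\le2\bar n^2$ on this interval, so $\Psi'\le\bar n^2\gamma^2$ there. The difference is therefore at most $(\bar n\gamma^2)^2\sin^2\vartheta=\mathcal I\sin^2\vartheta$. ∎
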